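# Off-Policy Evaluation in Markov Decision Processes without Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing and policy overlap force the stationary density ratio of a Markov decision process (MDP) to have a polynomial tail, with an explicit exponent $\delta$. Truncated doubly robust estimators exploit this fact, but their guarantees require an accurate estimate of the heavy-tailed ratio. We show that no such estimate is needed. Suppose only that the value function lies in a given finite class $\mathcal F$. Then, for $\delta\ne1$, the minimax mean-squared error for the long-run reward of a deterministic policy, from $T$ steps under an unknown behavior policy, is of order
$$\frac1T+\Big(\frac{\log|\mathcal F|}{T}\Big)^{\frac{2\delta}{1+\delta}}.$$
Our estimator needs no density-ratio model, no Bellman completeness and no assumption of state coverage. Its weights are built from powers of differences between candidate value functions. The same idea learns near-optimal policies, and shows that uniform randomization is a minimax rate-optimal design for estimating the optimal reward, even among adaptive experiments. A variant applies to queues, which do not mix uniformly.

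## 1 Introduction

Experiments on dynamic systems, from micro-randomized trials to tests on congested service platforms, often produce one long trajectory under a randomized behavior policy. The analyst then wants the long-run average reward $\theta$ of another policy. In an MDP, the standard tool is a doubly robust estimator (Kallus and Uehara, 2022; Liao et al., 2022). It takes two inputs: an estimate of the value function, and an estimate of the ratio $\omega=p_e/p_b$ of the stationary distributions under the evaluation and behavior policies.

Mehrabi and Wager (2024) showed that $\omega$ need not be bounded. If the ratio of action probabilities is at most $e^\zeta$ and the mixing time is $t_0$, then
$$p_b(\omega\ge x)\lesssim x^{-(1+\delta)},\qquad \delta=1/(\zeta t_0),\tag{1}$$
with a constant that depends only on $(t_0,\zeta)$ (their Theorem 4.1). Given sufficiently accurate inputs and $\delta\neq 1$, their truncated doubly robust (TDR) estimator has mean-squared error (MSE) of order $T^{-1}\vee T^{-2\delta/(1+\delta)}$. This matches a lower bound of Hu and Wager (2023).

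That guarantee requires $\hat\omega$ to be close to $\omega$ in $L^2(p_b)$. When $\omega$ is not square-integrable, every bounded $\hat\omega$ has infinite error in this norm. The first input is also problematic, since the usual off-policy methods can fail to learn a value function even in a correctly specified class. Without these inputs, the general-purpose rate is $T^{-2\delta/(1+2\delta)}$. It is attained by importance weighting, which needs the behavior policy and works equally well when the state is hidden (Hu and Wager, 2023).

In this paper, we determine what can be achieved from a model for the value function alone. Write $d=1+\log|\mathcal F|$. We show the following:

- A *balanced doubly robust* (BDR) estimator has MSE of order $1/T+(d/T)^{2\delta/(1+\delta)}$ for $\delta\ne1$. For bounded $d$, it recovers the TDR rates for every $\delta$, without estimating $\omega$.
- When the behavior policy is unknown, this rate is minimax in both $T$ and $d$, and revealing $\omega$ would not improve it. In particular, for $\delta>1$, root-$T$ estimation is possible if and only if $d\lesssim T^{(\delta-1)/(2\delta)}$.
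- From a class containing the optimal $Q$-function, one can estimate the optimal reward and learn a near-optimal policy. For $\log|\mathcal F|\ge3\log T$, no adaptive experiment improves on the rates of uniform randomization by more than logarithmic factors.
- The exponent $\min\{1,2\delta/(1+\delta)\}$ persists when uniform mixing is replaced by a drift condition that holds for queues.

Our methods enumerate $\mathcal F$ and use known bounds on $t_0$ and $\zeta$. Logarithmic gaps remain at $\delta=1$, and for the regret when $\delta\le1$. We do not determine the evaluation rate when the behavior policy is known and $\mathcal F$ is large.

### 1.1 Related work

Analyses of off-policy value learning commonly assume that $\mathcal F$ is closed under the Bellman operator, or that a second class contains suitable weights (Chen and Jiang, 2019; Uehara et al., 2020). Xie and Jiang (2021) removed both requirements with a tournament between pairs of candidates. They obtain error of order $(d/T)^{1/4}$ under a bound on transition densities that makes $\omega$ bounded. Foster et al. (2022) and Jia et al. (2024) showed that a bounded $\omega$ is not enough for sample sizes polynomial in the horizon. The latter relate the difficulty to overlap in an aggregated model. Consistent with these results, our sample sizes are exponential in $t_0$, and we find the exact exponent.

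Two recent papers are close in aim. Van der Laan and Kallus (2026) learn the ratio without completeness, given a class that approximates it. Li and Jiang (2026) balance weights against a value class in finite-horizon problems, and bound the error by the realized imbalance and the size of the weights. We also balance against a value class, but we control both quantities from mixing and policy overlap alone.

We borrow several tools. Our key inequality uses the fact that Dobrushin's coefficient bounds the contraction of every convex divergence (Cohen et al., 1993). Its quadratic case resembles stability conditions for temporal-difference learning (Tsitsiklis and Van Roy, 1999; Melo et al., 2008). Our tournament uses antisymmetric tests as in Baraud et al. (2017), and our weights come from playing a game with exponential weights (Freund and Schapire, 1999). The lower bounds build on the chain of Hu and Wager (2023), the joint perturbation of propensities and outcomes in Robins et al. (2009), and the trees of Krishnamurthy et al. (2016).

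## 2 Value-based evaluation in MDPs

We observe states $S_t$ in a measurable space, actions $A_t$ in a finite set $\mathcal A$, and rewards $R_t\in[-1,1]$ over $T$ transitions.

**Assumption 1 (stationary MDP).** The data follow a time-invariant MDP with transition law $p_s(\cdot\mid s,a)$. Given the past, $A_t\sim\pi_b(\cdot\mid S_t)$. The initial state is drawn from the stationary distribution $p_b$.

**Assumption 2 (policy overlap).** We have $\pi_e\le C\pi_b$ with $C=e^\zeta>1$. Either $\pi_e$ is deterministic or $\pi_b$ is known.

**Assumption 3 (geometric mixing).** The state transition kernels of $\pi_e$ and $\pi_b$ each contract total variation distance by a factor $\lambda=e^{-1/t_0}$.

Let $P$ and $r$ be the kernel and mean reward under $\pi_e$. The differential value function $V$ satisfies $|V|\le2/(1-\lambda)$ and
$$V+\theta=r+PV.\tag{2}$$

**Assumption 4 (value class).** We are given a finite class $\mathcal F$ of functions bounded by $B$, and a number $\kappa\ge0$, such that some $f^\circ\in\mathcal F$ has $\min_c\|f^\circ-V-c\|_{L^2(p_b)}\le\kappa$.

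Allowing $\kappa>0$ covers misspecified classes and finite nets of infinite classes. Throughout, $K$ and the constants hidden in $\lesssim$ depend only on $(t_0,\zeta,B)$. We write $p=1+1/\delta$, so that $C=\lambda^{1-p}$.

We mark the steps that follow $\pi_e$ by an indicator $I_t$. If $\pi_e$ is deterministic, let $I_t=1\{A_t=\pi_e(S_t)\}$. Otherwise, draw $I_t$ as a Bernoulli variable with mean $\pi_e(A_t\mid S_t)/\{C\pi_b(A_t\mid S_t)\}$. In both cases $\mathbb P(I_t=1\mid S_t)\ge1/C$. Given $S_t$ and $I_t=1$, the step is distributed as under $\pi_e$.

Define the sub-probability measure $\mu(E)=\mathbb P(S_t\in E,\,I_t=1)$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\mu)$, and $\|\cdot\|_1$ for $L^1(\mu)$. Since $\mu P(E)=\mathbb P(S_{t+1}\in E,\,I_t=1)$, stationarity gives
$$\mu P\le p_b\le C\mu.\tag{3}$$
Let $Dg=g-Pg$. By (3), for every constant $c$,
$$\|Dg\|_1\le(1+C)\|g-c\|_1,\qquad\|Dg\|\le(1+\sqrt C)\|g-c\|.\tag{4}$$
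Finally, let $Y_t(f)=f(S_t)-R_t-f(S_{t+1})$. By (2), for every bounded weight function $w$,
$$\mathbb E[I_tw(S_t)Y_t(f)]=\langle w,\,D(f-V)-\theta\rangle.\tag{5}$$

### 2.1 Why value functions can replace density ratios

A *score* is an odd, continuous, strictly increasing and unbounded function $\phi:\mathbb R\to\mathbb R$. We specify scores on $[0,\infty)$. The *$\phi$-center* of a bounded function $g$ is the number $c$ with $\int\phi(g-c)\,d\mu=0$. The *gain* of $\phi$ is
$$\Gamma_\phi(x)=\int_0^{|x|}\{\phi(y)-C\phi(\lambda y)\}\,dy .$$

**Lemma 2.1.** *Suppose that $P$ contracts total variation by $\lambda$ and that $\mu P\le C\mu$. Let $h$ be bounded, and let $c'$ be the $\phi$-center of $Ph$. Then*
$$\langle\phi(h),Dh\rangle\ge\int\Gamma_\phi(h)\,d\mu-c'\int\phi(h)\,d\mu .$$

*Proof.* Let $\Phi(x)=\int_0^x\phi$, and let $\Phi^*$ be its convex conjugate. Put $v=\phi(Ph-c')$, so that $\int v\,d\mu=0$. Let $v'$ be the density of $(v\mu)P$ with respect to $\mu P$. We first show that
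$$\int\Phi^*(v')\,d(\mu P)\le\lambda\int\Phi^*(v)\,d\mu.\tag{6}$$
The function $\Phi^*$ is a nonnegative mixture of the functions $x\mapsto(\pm x-t)_+$ with $t\ge0$. By symmetry, it suffices to treat $(x-t)_+$. The measure $\sigma=(v-t)\mu$ has nonpositive total mass, so some measure $0\le\sigma'\le\sigma_-$ has the same mass as $\sigma_+$. Then $\sigma P\le(\sigma_+-\sigma')P$. By contraction, the positive part of the right side has at most $\lambda$ times the mass of $\sigma_+$. This proves (6).

Fenchel's equality, (6) and Young's inequality now give
$$\int\Phi(Ph-c')\,d\mu=\int\{v\,Ph-\Phi^*(v)\}\,d\mu\le\frac1\lambda\int\{v'\lambda h-\Phi^*(v')\}\,d(\mu P)\le\frac C\lambda\int\Phi(\lambda h)\,d\mu .$$
By convexity, $\phi(h)(h-Ph+c')\ge\Phi(h)-\Phi(Ph-c')$. Integrate this inequality and use $\Gamma_\phi(x)=\Phi(x)-(C/\lambda)\Phi(\lambda x)$. ∎

The score $x^{1/\delta}$ has gain exactly zero, and larger powers have positive gain. Take $h$ to be the centered error $f-V$ of a candidate. By (5), weighting the residuals of $f$ by roughly $\operatorname{sgn}(h)|h|^{1/\delta}$ then reveals that $f$ is wrong. When $V\in\mathcal F$, this weight is one of the few that can be formed from pairs of candidates. The lemma is a dual form of (1), as $p$ is the exponent conjugate to $1+\delta$.

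## 3 The balanced doubly robust estimator

Set
$$\varepsilon=\frac dT+\kappa^2+T^{-p/2},\qquad\ell=\log\frac1\varepsilon,\qquad\xi=(\Lambda\varepsilon)^{1/p},\qquad\tau=\xi^{-1/\delta},$$
where $\Lambda=\ell$ if $\delta=1$ and $\Lambda=1$ otherwise. Here $\xi$ is the target accuracy, and $\tau$ plays the role of the TDR truncation level. We assume $\varepsilon\le1/e$. Otherwise, or if $T$ is too small to carry out the steps below, we report $0$.

Split the trajectory into five consecutive parts of length $n=\lfloor T/5\rfloor$. The first, third and fifth parts are folds 1, 2 and 3. The *empirical $\phi$-center* of $g$ on a set of times solves $\sum_tI_t\phi(g(S_t)-c)=0$. We take it to be $0$ if all the $I_t$ vanish.

**Step 1: a tournament on fold 1.** Use the score
$$\phi(x)=\begin{cases}x,&\delta>1,\\ (x^{p-1}-\xi^{p-1})_++x^{2p-3}+x^{p-1+1/\ell},&\delta\le1.\end{cases}\tag{7}$$
For $f,f'\in\mathcal F$, let $\hat c$ be the empirical $\phi$-center of $f-f'$, and define
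$$\Delta(f,f')=\frac1n\sum_tI_t\,\phi\big((f-f')(S_t)-\hat c\big)\{Y_t(f)+Y_t(f')\}.$$
Select $\hat f\in\arg\min_f\max_{f'}\Delta(f,f')$.

**Step 2: balancing weights on fold 2.** If $\delta\le1$, set $\hat w\equiv1$. If $\delta>1$, let $\mathcal G$ consist of the functions $g=\pm(f-\hat f)$, $f\in\mathcal F$, that satisfy on fold 1
$$\hat v(g):=\min_c\frac1n\sum_tI_t\{g(S_t)-c\}^2\le K_0\varepsilon .$$
Use the score $\psi(x)=\psi_0(x/\xi)$, where
$$\psi_0(y)=(1+y)^{p-1}-1+\frac{y}{1+y^{2-p}} .$$
Divide fold 2 into $J$ rounds, each made of four consecutive blocks of length $L=\lceil\tau^2\rceil$. The first and third blocks of each round are discarded. Let $q_1$ be uniform on $\mathcal G$. In round $j$:

1. Form $g_j=\sum_gq_j(g)\,g$, and find its empirical $\psi$-center $c_j$ on the second block. Set $w_j=1+M\psi(g_j-c_j)$.
2. On the fourth block, compute $U_j(g)=\sum_tI_tw_j(S_t)\{g(S_t)-g(S_{t+1})\}$ for each $g\in\mathcal G$.
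3. Let $z_j(g)$ be $\eta U_j(g)/\tau$ clipped to $[-1,1]$, and update $q_{j+1}(g)\propto q_j(g)e^{-z_j(g)}$.

Return $\hat w=J^{-1}\sum_jw_j$. The constants $K_0$, $M$ and $\eta$ depend only on $(t_0,\zeta,B)$ and are chosen in Appendix C.

**Step 3: estimation on fold 3.** Report
$$\hat\theta^{\mathsf{BDR}}=\frac{\sum_tI_t\hat w(S_t)\{R_t+\hat f(S_{t+1})-\hat f(S_t)\}}{\sum_tI_t\hat w(S_t)},$$
clipped to $[-1,1]$, or $0$ if the denominator vanishes. This has the form of the TDR estimator, but $\hat w$ may be negative and need not be close to $\omega$.

### 3.1 Guarantees for long-run average reward estimation

**Theorem 3.1.** *Under Assumptions 1–4, $\mathsf{MSE}(\hat\theta^{\mathsf{BDR}})\lesssim\xi^2+\kappa^2$. In particular, if $\kappa=0$ and $d\le T$, then*
$$\mathsf{MSE}(\hat\theta^{\mathsf{BDR}})\lesssim\begin{cases}(d/T)^{2\delta/(1+\delta)},&\delta<1,\\ (d/T)\log(eT/d),&\delta=1,\\ 1/T+(d/T)^{2\delta/(1+\delta)},&\delta>1.\end{cases}$$

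*Proof.* The joint law of the folds is within $2\lambda^n$, in total variation, of that of three independent stationary trajectories. The loss is bounded, so we may treat the folds as independent. We may also assume that $\varepsilon$ is below a small constant. The next two lemmas, proved in Appendices B and C, describe the first two steps.

**Lemma 3.2.** *Let $\hat h$ be $\hat f-f^\circ$ minus its $\phi$-center. For every $u\ge0$, the following holds with probability at least $1-e^{-u}$. If $\delta>1$, then $\|\hat h\|^2\lesssim(d+u)/T+\kappa^2$. If $\delta\le1$, then*
$$\|\hat h\|_1\lesssim(1+u)\,\xi,\qquad\int|\hat h|^p\,d\mu\lesssim(1+u)\,\ell\,\xi^p .$$

**Lemma 3.3.** *If $\delta>1$, then with probability $1-O(\xi^2)$,*
$$\int\hat w\,d\mu\ge\frac1{3C},\qquad\|\hat w\|\lesssim1,\qquad|\langle\hat w,D(\hat f-f^\circ)\rangle|\lesssim\xi .$$

Condition on folds 1 and 2. If $\delta>1$, we work on the event of Lemma 3.3, whose complement contributes $O(\xi^2)$ to the MSE. If $\delta\le1$, the first two bounds of that lemma hold trivially.

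By Lemma A.1 and Chebyshev's inequality, the denominator in Step 3 exceeds $n/(6C)$ except with probability $O(1/T)$. When it does,
$$|\hat\theta^{\mathsf{BDR}}-\theta|\le6C\,\Big|\frac1n\sum_tI_t\hat w(S_t)\{Y_t(\hat f)+\theta\}\Big|.$$
This average has variance $O(1/T)$. By (4) and (5), its mean is $\langle\hat w,D(\hat f-f^\circ)\rangle+O(\kappa)$. If $\delta>1$, the first term is $O(\xi)$. If $\delta\le1$, it is at most $(1+C)\|\hat h\|_1$ in absolute value, and so has second moment $O(\xi^2)$ by Lemma 3.2. Since $\xi^2\ge1/T$, the result follows. ∎

## 4 A matching lower bound

It is natural to ask whether the dependence on $d$ is a price for not knowing $\omega$. The next result shows that it is not.

**Theorem 4.1.** *Let $B\ge2/(1-\lambda)$, and let $N$ be an integer with $2\le N\le e^T$. There are a deterministic $\pi_e$ and a class with $|\mathcal F|\le N$ such that every estimator that is not given $\pi_b$ has*
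$$\mathsf{MSE}\gtrsim\frac1T+\Big(\frac{\log N}T\Big)^{\frac{2\delta}{1+\delta}}$$
*on some instance satisfying Assumptions 1–4 with $\kappa=0$. This remains true if $\omega$ and the transition law are known.*

*Proof.* The term $1/T$ is the cost of estimating the mean reward of a one-state MDP. It remains to prove the second term.

Let $k$ be the smallest positive integer with $T\lambda^{pk}\le\log N$. A state consists of a level $j\in\{0,\dots,k\}$ and a context $z\in\{\pm1\}^{N-1}$, redrawn uniformly at each step. The actions are $0$ and $1$, and $\pi_e$ always plays $1$. From a level $j<k$, action $1$ leads to level $j+1$ with probability $\lambda$. All other transitions lead to level $0$. Below level $k$, the behavior policy plays $1$ with probability $1/C$. Assumption 3 holds, and level $k$ has stationary probability at most $(\lambda/C)^k=\lambda^{pk}$ under $\pi_b$ and at least $(1-\lambda)\lambda^k$ under $\pi_e$.

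Rewards are $0$, except that action $1$ at level $k$ yields $\pm1$. Let $q=(1+1/C)/2$, and let $\beta>0$ be a small constant. The instances differ only at level $k$:

- In instance $0$, action $1$ has probability $q$ and mean reward $0$.
- In instance $i\in\{1,\dots,N-1\}$, action $1$ has probability $q(1+\beta z_i)$ and mean reward $\beta(z_i-\beta)$.

Assumption 2 holds for small $\beta$. Let $\mathcal F$ consist of the value functions of these instances. All instances share the same transition law and the same $\omega$. We have $\theta_0=0$, while $\theta_1=\dots=\theta_{N-1}\le-\beta^2(1-\lambda)\lambda^k$.

The path of levels has the same law in every instance. Given this path, the triples $(z,A,R)$ at the $m$ visits to level $k$ are i.i.d., and the remaining data carry no information. Let $\mathcal L_i$ be the likelihood ratio of one triple under instance $i$ against instance $0$. It depends on $z$ only through $z_i$. Because $\mathbb E[(1+\beta z_i)(z_i-\beta)]=0$, we have $\mathbb E_0[\mathcal L_i\mid A,R]=1$. Hence $\mathbb E_0[\mathcal L_i\mathcal L_{i'}]=1$ for $i\ne i'$. For small $\beta$, we also have $\mathbb E_0\mathcal L_i^2\le e^{1/4}$.

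Given the path, the $\chi^2$-divergence of the uniform mixture of alternatives from instance $0$ is therefore at most $(e^{m/4}-1)/(N-1)$. This is at most $1$ when $m\le4\log N$, which has probability at least $3/4$ by Markov's inequality. The total variation distance is thus at most $5/8$. Le Cam's two-hypothesis bound gives $\mathsf{MSE}\gtrsim\lambda^{2k}\gtrsim(\log N/T)^{2/p}$. ∎

For $N=2$, the same proof works with a fixed $\pi_b$ and mean rewards $0$ and $\beta$, which recovers the rate of Hu and Wager (2023). Thus, for bounded $d$ and $\delta\ne1$, the BDR estimator is also minimax when $\pi_b$ is known.

## 5 Policy learning and experimental design

Step 1 never uses the stationary distribution of the target policy. It therefore applies even when that policy is unknown.

**Assumption 5 (control).** We have $\pi_b(a\mid s)\ge1/C$ everywhere. Any two transition laws $p_s(\cdot\mid s,a)$ and $p_s(\cdot\mid s',a')$ are within total variation distance $\lambda$. A given finite class $\mathcal F$ of functions of $(s,a)$, bounded by $B$, contains a solution $Q^*$ of
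$$Q^*(s,a)+\theta^*=\mathbb E\big[R_t+\max_{a'}Q^*(S_{t+1},a')\mid S_t=s,\,A_t=a\big].$$

Here $\theta^*$ is the optimal long-run reward. We run Steps 1 and 3 with $(S_t,A_t)$ in place of $S_t$, with $\kappa=0$, $I_t\equiv1$ and $\hat w\equiv1$, and with residuals
$$Y_t(f)=f(S_t,A_t)-R_t-\max_af(S_{t+1},a).$$
Thus $\hat\theta^*$ is the clipped average of $-Y_t(\hat f)$ on fold 3. Let $\hat\pi$ be the greedy policy of $\hat f$, with long-run reward $\theta(\hat\pi)$.

**Theorem 5.1.** *Suppose that Assumptions 1 and 5 hold. If $\delta>1$, then*
$$\mathsf{MSE}(\hat\theta^*)\lesssim d/T,\qquad\mathbb E[\theta^*-\theta(\hat\pi)]\lesssim\sqrt{d/T}.$$
*If $\delta\le1$, then*
$$\mathsf{MSE}(\hat\theta^*)\lesssim\xi^2,\qquad\mathbb E[\theta^*-\theta(\hat\pi)]\lesssim\ell\,\xi .$$

Uniform randomization corresponds to $C=|\mathcal A|$. An experimenter might hope to do better by choosing each action in light of the data so far. In the worst case, this is not possible.

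**Theorem 5.2.** *Let $C=|\mathcal A|\ge2$ and $B\ge2/(1-\lambda)$. Let $T$ be sufficiently large, and let $3\log T\le\log N\le T$. There is a class with $|\mathcal F|\le N$, and a family of MDPs satisfying the mixing and class conditions of Assumption 5, with the following property. For every adaptive rule for choosing the $T$ actions, every estimator $\hat\theta^*$ and every learned stationary policy $\hat\pi$, the maxima over the family of $\mathsf{MSE}(\hat\theta^*)^{1/2}$ and of $\mathbb E[\theta^*-\theta(\hat\pi)]$ are each*
$$\gtrsim\Big(\frac{\log N}{T}\Big)^{1/\max\{2,\;1+t_0\log|\mathcal A|\}}.$$

The proofs are in Appendices D and E. In this range of $N$ and for $\delta\ne1$, uniform randomization is exactly rate-optimal for estimating $\theta^*$. For the regret, it is rate-optimal when $\delta>1$, and within one logarithmic factor when $\delta<1$.

## 6 Beyond uniform mixing

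Queues are a main motivation for weak distributional overlap, but they typically violate Assumption 3. We now replace Assumptions 3 and 4 by a drift condition in the style of Nummelin (1984). We keep the notation $\lambda=e^{-1/t_0}$ and $\delta=1/(\zeta t_0)$.

**Assumption 6 (drift).** There is a known function $W\ge1$, with $\int W\,dp_b\le B$, such that the following hold.

1. $P(s,\cdot)=\tilde P(s,\cdot)+\alpha(s)\nu(\cdot)$ for a nonnegative kernel $\tilde P$, a function $\alpha\ge0$ and a probability measure $\nu$, with $\tilde PW\le\lambda W$ and $\int\alpha\,dp_b\ge1/B$. These three objects need not be known.
2. The behavior chain is $\rho$-mixing.
3. The finite class $\mathcal F$ contains a solution $V$ of (2). Every $f\in\mathcal F$ satisfies $|f|\le BW$ and, almost surely, $|f(S_{t+1})-f(S_t)|\le B$.

For example, suppose that under $\pi_e$ a queue grows by one with probability $u<1/2$, and otherwise shrinks by one or stays empty. Suppose that under $\pi_b$ it does the same with a smaller $u$. Then the first two conditions hold with $\nu$ the point mass at $0$, $\alpha(s)=P(s,\{0\})$, $W(s)=\{(1-u)/u\}^{s/2}$ and $\lambda=2\sqrt{u(1-u)}$.

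**Theorem 6.1.** *Under Assumptions 1, 2 and 6, with $\delta\ne1$, the estimator in Appendix F satisfies*
$$\mathsf{MSE}(\hat\theta)\lesssim\Big(\frac{\log(T|\mathcal F|)}T\Big)^{\min\{1,\,2\delta/(1+\delta)\}},$$
*where the constant may also depend on the $\rho$-mixing coefficients.*

The instances in Theorem 4.1 satisfy Assumption 6 with $W\equiv1$ and $B$ large enough. The rate is therefore minimax when $\delta<1$, $|\mathcal F|\ge T$ and $\pi_b$ is unknown.

## A Background results

The tuples $O_t=(S_t,A_t,I_t,R_t,S_{t+1})$ form a stationary Markov chain. Let $\mathsf Q$ be its kernel and $\Pi$ the stationary expectation. Under Assumption 3 or 5, the operator $\mathsf Q^m-\Pi$ has norm at most $2\lambda^{m-1}$ on $L^\infty$ and at most $2$ on $L^1$. By interpolation, its norm on $L^2$ is at most $1/6$ for some constant $m$. The same conclusion holds under $\rho$-mixing. We use a Bernstein inequality of a standard type (see Paulin, 2015), and include a proof for general state spaces.

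**Lemma A.1.** *Let $|\varphi|\le b$ and $\mathbb E\varphi(O_t)^2\le\sigma^2$. The average $\bar\varphi$ over $n$ consecutive times has variance at most $K\sigma^2/n$. With probability at least $1-2e^{-u}$,*
$$|\bar\varphi-\mathbb E\varphi|\le K\big(\sigma\sqrt{u/n}+bu/n\big).$$

*Proof.* Center $\varphi$, and let $Z=e^{s\varphi}$ with $0\le s\le1/(2b)$. Then $\mathbb EZ\le1+s^2\sigma^2$, $\|Z-1\|_2\le2s\sigma$ and $Z\le e$. Define $h_0=1$ and $h_{i+1}=\mathsf Q^m(Zh_i)$. The mean $a_i$ and standard deviation $b_i$ of $h_i$ satisfy
$$a_{i+1}\le(1+s^2\sigma^2)a_i+2s\sigma b_i,\qquad b_{i+1}\le s\sigma a_i/3+b_i/2 .$$
Hence $a_i+4s\sigma b_i$ grows by a factor of at most $1+3s^2\sigma^2$ per step, and
$$\mathbb E\exp\Big(s\sum_{j<i}\varphi(O_{jm})\Big)=a_i\le e^{3is^2\sigma^2}.$$
Hölder's inequality over the $m$ residue classes gives $\mathbb Ee^{sn\bar\varphi}\le e^{3mns^2\sigma^2}$ for $s\le1/(2bm)$. The same holds for $-\varphi$. Both claims follow. ∎

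## B Proof of Lemma 3.2

We first bound the gain $\Gamma=\Gamma_\phi$ of the score (7). If $\delta>1$, then $\Gamma(x)=(1-\lambda C)x^2/2$, and $\lambda C<1$.

If $\delta\le1$, the first term of $\phi$ contributes
$$(y^{p-1}-\xi^{p-1})_+-(y^{p-1}-C\xi^{p-1})_+$$
to $\phi(y)-C\phi(\lambda y)$. This is nonnegative, and equals $(C-1)\xi^{p-1}$ for $y\ge\xi/\lambda$. A term $y^{p-1+a}$ contributes $(1-\lambda^a)y^{p-1+a}$. Therefore
$$\Gamma(x)\gtrsim\xi^{p-1}(|x|-\xi/\lambda)_++1\{\delta<1\}\,|x|^{2p-2}+\ell^{-1}|x|^{p+1/\ell}.\tag{8}$$
In this case we also have $|x|^p\le e|x|^{p+1/\ell}+\varepsilon$, and $\phi(x)^2\lesssim|x|^{2p-2}$ on bounded intervals. It follows that, for every $\delta$ and on bounded intervals,
$$\phi(x)^2\lesssim\Lambda\Gamma(x)+1\{\delta=1\}\,\varepsilon.\tag{9}$$

Fix $f\in\mathcal F$. Let $h$ be $f-f^\circ$ minus its $\phi$-center, and put $w=\phi(h)$ and $H(f)=\int\Gamma(h)\,d\mu$. Since $\int w\,d\mu=0$, Lemma 2.1, (4) and (5) give
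$$\mathbb E\big[I_tw(S_t)\{Y_t(f)+Y_t(f^\circ)\}\big]=\langle w,Dh\rangle+2\langle w,D(f^\circ-V)\rangle\ge H(f)-K\kappa\|w\| .$$

The statistic $\Delta(f,f^\circ)$ uses the empirically centered weight $\tilde w$ in place of $w$. Because $\phi$ is monotone, $\tilde w-w$ has constant sign. Because $\sum_tI_t\tilde w(S_t)=0$, we get
$$\sum_tI_t|\tilde w-w|(S_t)=\Big|\sum_tI_tw(S_t)\Big| .$$
The residuals are bounded, so replacing $\tilde w$ by $w$ changes $\Delta(f,f^\circ)$ by at most $K|n^{-1}\sum_tI_tw(S_t)|$.

Let $\varepsilon_u=(d+u)/T+\kappa^2$. Apply Lemma A.1 to the two averages involving $w$, and take a union bound over $f$. With probability at least $1-e^{-u}$, every $f\in\mathcal F$ satisfies
$$\Delta(f,f^\circ)\ge H(f)-K\|w\|\sqrt{\varepsilon_u}-K\varepsilon_u\ge\tfrac12H(f)-K\Lambda\varepsilon_u,$$
where the last step uses (9). Since $\Delta$ is antisymmetric and $H\ge0$,
$$\tfrac12H(\hat f)-K\Lambda\varepsilon_u\le\Delta(\hat f,f^\circ)\le\max_{f'}\Delta(f^\circ,f')\le K\Lambda\varepsilon_u .$$
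Thus $H(\hat f)\lesssim\Lambda\varepsilon_u$, which is the claim for $\delta>1$. For $\delta\le1$, we have $\Lambda\varepsilon_u\le(1+u)\xi^p$. The two claims then follow from the first and third terms of (8). ∎

## C Proof of Lemma 3.3

Here $1<p<2$, $\tau\varepsilon=\xi$ and $\tau\le1/\xi$. Since $\varepsilon\ge T^{-p/2}$, we also have $L\le2T^{p-1}$, $JL\gtrsim T$ and $e^{-\varepsilon T}\lesssim\xi^2$.

**The class $\mathcal G$.** Let $v(g)=\min_c\|g-c\|^2$. For $g=f-f'$, let $h=g-c$ attain this minimum. Apply Lemma A.1 to $I_th(S_t)^2$, $I_th(S_t)$ and $I_t$, for all pairs $(f,f')$. With probability $1-O(e^{-\varepsilon T})$, their averages on fold 1 are within $v(g)/2+K\varepsilon$ of $v(g)$, within $K\sqrt\varepsilon$ of $0$, and at least $1/(2C)$, respectively. Then $\hat v\lesssim v+\varepsilon$ and $v\lesssim\hat v+\varepsilon$ for all pairs.

Now apply Lemma 3.2 with $u=\varepsilon T$, and choose $K_0$ large enough. With probability $1-O(\xi^2)$,
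$$\pm(\hat f-f^\circ)\in\mathcal G,\qquad v(g)\lesssim\varepsilon\ \text{ for all $g$ in the convex hull of }\mathcal G.\tag{10}$$
We condition on fold 1 and assume (10).

**The score $\psi$.** It is concave on $[0,\infty)$ and satisfies $|\psi(x)|\le2\tau|x|^{p-1}$. In particular, $|w_j|\lesssim\tau$. With $a=2-p$,
$$\psi_0(y)-C\psi_0(\lambda y)=\big[C-1-(\lambda^{-1}+y)^{p-1}+(1+y)^{p-1}\big]+\frac{(1-\lambda^a)y}{(1+y^a)(1+\lambda^ay^a)} .$$
The bracket increases from $0$ to $C-1$, and the last term is $\gtrsim y^{2p-3}$ for $y\ge1$. Hence, for some constant $k_1>0$,
$$\Gamma_\psi(x)\ge k_1\{|x|+\xi\psi(x)^2\}-K\xi.\tag{11}$$

We also need a bound on centers. For $c>0$ and all real $y$, concavity gives $\psi(c)-\psi(c-y)\le2|y|\psi(c)/c$. One checks this separately for $y\le0$, $0<y\le c$ and $y>c$. Integrating, and using that $\mu$ has mass at least $1/C$, shows that the $\psi$-center of any bounded $g$ is at most $2C\|g\|_1$ in absolute value. By (3), the center of $Ph$ is at most $2C^2\|h\|_1$ in absolute value.

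**Good rounds.** Set $M=2(1+C)/k_1$ and $\beta=\min\{k_1/(4C^2),\,1/(2CM)\}$. Call round $j$ *good* if $h=g_j-c_j$ satisfies $|\int\psi(h)\,d\mu|\le\beta$. In a good round, $\int w_j\,d\mu\ge1/(2C)$. Moreover, Lemma 2.1, (4) and (11) give
$$\langle w_j,Dg_j\rangle\ge-(1+C)\|h\|_1+M\Big\{\frac{k_1}2\|h\|_1+k_1\xi\|\psi(h)\|^2-K\xi\Big\}\ge k_2\xi\|w_j\|^2-K\xi\tag{12}$$
for some constant $k_2>0$.

To see that bad rounds are rare, condition on the earlier rounds. The function $m(c)=\int\psi(g_j-c)\,d\mu$ is continuous and strictly decreasing. Define $c_\pm$ by $m(c_\pm)=\pm\beta$. These points are within $K\xi$ of the interval $[-2B,2B]$, so $|\psi(g_j-c_\pm)|\lesssim\tau$. By monotonicity, the round can be bad only if the empirical version of $m$ on the second block deviates by at least $\beta$ at $c_+$ or at $c_-$.

Let $c^\circ$ attain $v(g_j)$. Monotonicity also gives $\|\psi(g_j-c_\pm)-\psi(g_j-c^\circ)\|_1=|m(c_\pm)-m(c^\circ)|$. By (10),
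$$\|\psi(g_j-c_\pm)\|^2\lesssim\tau\big\{\beta+2\|\psi(g_j-c^\circ)\|_1\big\}\lesssim\tau^2\varepsilon^{(p-1)/2},$$
where we used $1/\tau\le\varepsilon^{(p-1)/2}$. Because the first block is discarded, the second is within $\lambda^L$ of stationarity in total variation. Since $L\ge\tau^2$, Lemma A.1 bounds the probability of a bad round by
$$\lambda^L+4\exp\{-\varepsilon^{-(p-1)/2}/K\}\lesssim\xi^4 .$$

By Markov's inequality, with probability $1-O(\xi^2)$, at most a fraction $\xi^2$ of the rounds are bad. In every round, $\|w_j\|_1$, $|\langle w_j,Dg_j\rangle|$ and $\xi\|w_j\|^2$ are $O(1/\xi)$. Write $\Sigma=J^{-1}\sum_j\|w_j\|^2$. On this event, for small $\varepsilon$, averaging (12) gives
$$\int\hat w\,d\mu\ge\frac1{3C},\qquad\frac1J\sum_j\langle w_j,Dg_j\rangle\ge k_2\xi\Sigma-K\xi.\tag{13}$$

**Balance.** Fix $g\in\mathcal G$, and let
$$X_j=z_j(g)-\sum_{g'}q_j(g')\{z_j(g')-z_j(g')^2\}.$$
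Since $q_{J+1}(g)\le1$ and $e^{-z}\le1-z+z^2$ on $[-1,1]$, we have $\sum_jX_j\ge-\log|\mathcal G|$.

Let $\mathbb E_j$ condition on the data through the second block of round $j$. As $|X_j|\le3$, we have $e^{X_j/3}\le1+X_j/3+X_j^2/9$. Markov's inequality for the resulting exponential supermartingale shows that, with probability at least $1-e^{-\varepsilon T}$,
$$\sum_j\mathbb E_j[X_j+X_j^2/3]\ge-\log|\mathcal G|-3\varepsilon T\ge-K\varepsilon T.\tag{14}$$

If the fourth block were stationary, $U_j(g')$ would have mean $L\langle w_j,Dg'\rangle$. By Lemma A.1, (3), (4) and (10), its second moment would be at most
$$K\big(L\tau^2\varepsilon+L^2\varepsilon\|w_j\|^2\big)\lesssim L\tau^2\varepsilon\,(1+\|w_j\|^2).$$
Clipping a number $x$ to $[-1,1]$ changes it by at most $x^2$. The actual block is within $\lambda^L$ of stationarity. Therefore
$$\mathbb E_j[X_j+X_j^2/3]\le\frac{\eta L}\tau\Big\{\langle w_j,D(g-g_j)\rangle+K\eta\xi(1+\|w_j\|^2)\Big\}+K\lambda^L,$$
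with $K$ independent of $\eta$. Choose $\eta$ so that $K\eta\le k_2/2$. Combining this bound with (13) and (14), and using $\tau\varepsilon=\xi$, $JL\gtrsim T$ and $\lambda^L\lesssim\xi$, we obtain
$$\langle\hat w,Dg\rangle\ge\tfrac12k_2\xi\Sigma-K\xi .$$

Apply this inequality to $g=\pm(\hat f-f^\circ)$. Together, the two inequalities give $|\langle\hat w,D(\hat f-f^\circ)\rangle|\lesssim\xi$. Their sum gives $\|\hat w\|^2\le\Sigma\lesssim1$. ∎

## D Proof of Theorem 5.1

Here $\mu=p_b\otimes\pi_b$. Fix $f\in\mathcal F$ and let $g=f-Q^*$. At each state, $\max_af-\max_aQ^*$ lies between $\min_ag$ and $\max_ag$. It therefore equals $\sum_a\pi(a\mid s)g(s,a)$ for some policy $\pi$ that depends on $f$.

Let $P_\pi$ be the kernel of $\pi$ on state-action pairs. By Assumption 5, it contracts total variation by $\lambda$, and $\mu P_\pi=p_b\otimes\pi\le C\mu$. Furthermore,
$$\mathbb E[Y_t(f)\mid S_t,A_t]=(g-P_\pi g)(S_t,A_t)-\theta^* .$$
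So (4), (5) and Lemma 2.1 hold for each $f$, with its own kernel. Appendix B compares each $f$ with $f^\circ=Q^*$ separately, so Lemma 3.2 holds unchanged. Given fold 1, the average defining $\hat\theta^*$ has bias at most $(1+C)\|\hat h\|_1$ and variance $O(1/T)$. This proves the MSE bounds.

Let $\omega$ be the stationary density ratio of $\hat\pi$, and let $G(s)=\max_aQ^*(s,a)-Q^*(s,\hat\pi(s))$. Integrating the optimality equation gives
$$\theta^*-\theta(\hat\pi)=\int\omega G\,dp_b .$$
Since $\hat\pi$ is greedy, $G\le2\max_a|\hat h(\cdot,a)|$. As $\pi_b\ge1/C$, the $L^2(p_b)$ and $L^p(p_b)$ norms of $G$ are at most a constant times the corresponding norms of $\hat h$ under $\mu$.

The tail bound (1) holds for every policy, with the same constant. If $\delta>1$, it gives $\|\omega\|_{L^2(p_b)}\lesssim1$, and we apply the Cauchy–Schwarz inequality. If $\delta\le1$, Hölder's inequality and (1) give
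$$\int\omega G\,dp_b\le\|\omega\wedge\tau\|_{L^{1+\delta}(p_b)}\|G\|_{L^p(p_b)}+2B\int(\omega-\tau)_+\,dp_b\lesssim\ell^{1-1/p}\|\hat h\|_{L^p(\mu)}+\xi .$$
In both cases, Lemma 3.2 completes the proof. ∎

## E Proof of Theorem 5.2

Let $N'=\lceil\sqrt N\rceil$. A state consists of a word of at most $k$ actions and a context $z\in\{\pm1\}^{N'}$, redrawn uniformly at each step. At a word of length less than $k$, the chosen action is appended with probability $\lambda$. All other transitions lead to the empty word. The process starts from the stationary law of uniform randomization.

Call the words of length $k$ *leaves*. Whatever actions are taken, the probability $\varrho$ of being at a leaf lies in $[(1-\lambda)\lambda^k,\lambda^k]$.

Rewards are $\pm1$. In instance $0$ they all have mean zero, so $\theta^*=0$. Fix a map $\chi$ from $\mathcal A$ onto $\{\pm1\}$. In instance $(\sigma,i)$, the mean reward at the leaf $\sigma$ is instead $\beta z_i\chi(a)$, so $\theta^*=\beta\varrho$. Let $\mathcal F$ consist of the optimal $Q$-functions of these instances. We choose the parameters as follows:

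- If $p\ge2$, let $k$ be the smallest nonnegative integer with $T\lambda^{pk}\le\log N$, and set $m=\lfloor4\log N\rfloor$ and $\beta=1/4$.
- If $p<2$, set $k=0$, $m=T$ and $\beta^2=\log N/(4T)$.

In both cases, $e^{m\beta^2}\le N^{1/4}$ and $\beta\varrho\gtrsim(\log N/T)^{1/\max\{2,p\}}$. Also $C^k\lesssim T\le N^{1/3}$, so $|\mathcal F|\le1+C^kN'\le N$ for large $T$.

Fix a design. Under instance $0$, some leaf $\sigma$ is visited at most $T\lambda^k/C^k=T\lambda^{pk}$ times in expectation. In both cases, the event $E$ that it is visited more than $m$ times has $\mathbb P_0(E)\le1/4$.

Let $\mathbb P_i$ be the law of the data in instance $(\sigma,i)$. Let $\tilde{\mathbb P}_i$ be the law when only the first $m$ visits to $\sigma$ have altered rewards. These two laws agree outside $E$. The likelihood ratio $\mathcal L_i=d\tilde{\mathbb P}_i/d\mathbb P_0$ is a product of at most $m$ factors $1+\beta Rz_i\chi(A)$. Under $\mathbb P_0$, the product of the factors for $i$ and $i'$ at one visit has conditional mean $1+\beta^2\,1\{i=i'\}$, regardless of how $A$ is chosen. Hence $\mathbb E_0[\mathcal L_i\mathcal L_{i'}]=1$ for $i\ne i'$, and $\mathbb E_0\mathcal L_i^2\le N^{1/4}$.

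The uniform mixture of the $\tilde{\mathbb P}_i$ therefore has $\chi^2$-divergence at most $N^{-1/4}=o(1)$ from $\mathbb P_0$. It follows that
$$\frac1{N'}\sum_id_{\mathsf{TV}}(\mathbb P_i,\tilde{\mathbb P}_i)\le\frac1{N'}\sum_i\tilde{\mathbb P}_i(E)\le\frac14+o(1).\tag{15}$$
So the mixture of the $\mathbb P_i$ is within $1/4+o(1)$ of $\mathbb P_0$. Le Cam's bound gives $\mathsf{MSE}\gtrsim(\beta\varrho)^2$.

For the regret, define
$$a_i=\mathbb E_z\Big[z_i\sum_a\hat\pi(a\mid\sigma,z)\chi(a)\Big].$$
In instance $(\sigma,i)$, the regret is at least $\beta\varrho/2$ unless $a_i>1/2$. By Bessel's inequality, $a_i>1/2$ for at most four indices. The Cauchy–Schwarz inequality then gives
$$\frac1{N'}\sum_i\tilde{\mathbb P}_i(a_i>1/2)\le\big(4N^{1/4}/N'\big)^{1/2}=o(1).$$
By (15), some instance has regret at least $\beta\varrho/2$ with probability at least $3/4-o(1)$. ∎

## F Proof of Theorem 6.1

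Let $\varepsilon=\log(T|\mathcal F|)/T$, which we may assume is below a small constant. Let $\xi=\varepsilon^{1/\max\{2,p\}}$, and use the score (7) with these values. By (3),
$$p_b\ge\mu P\ge\Big(\int\alpha\,d\mu\Big)\nu\ge\frac{\nu}{BC}.$$
Hence $\nu\le BC^2\mu$, and $|\int(f-f')\,d\nu|\le2B^3C$ for all $f,f'\in\mathcal F$.

**The estimator.** For $f\in\mathcal F$, let $\mathcal W_f$ consist of the weights
$$\phi\big((f-f'-c)_+/W\big)\qquad\text{and}\qquad-\phi\big((f'-f-c)_+/W\big),$$
where $f'\in\mathcal F$, $c\in T^{-1}\mathbb Z$ and $|c|\le2B^3C+1$. The arguments of $\phi$ are uniformly bounded. By (9), there is a constant $\gamma>0$ with $\Gamma_\phi\ge4\gamma\phi^2$ on their range. Let $(\hat f,\hat\theta)$ minimize, over $\mathcal F\times[-1,1]$,
$$\mathcal J(f,\vartheta)=\max_{w\in\mathcal W_f}\frac1T\sum_tI_t\big[w(S_t)\{Y_t(f)+\vartheta\}-\gamma w(S_t)^2\big].$$

**Analysis.** Each of these averages has mean $\langle w,D(f-V)+\vartheta-\theta\rangle-\gamma\|w\|^2$. By Lemma A.1 and a union bound, with probability at least $1-1/T$, all of them are within $\gamma\|w\|^2+K\varepsilon$ of their means. (By linearity, it suffices to check $\vartheta=\pm1$.) On this event, $\mathcal J(V,\theta)\le K\varepsilon$.

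Suppose that $\vartheta-\theta\ge2M\xi$ for a large constant $M$. Choose a grid point $c$ such that $h=f-V-c$ has $\int h\,d\nu\in[M\xi,2M\xi]$, and take $w=\phi(h_+/W)\ge0$. Since $\alpha\le1$,
$$D(f-V)+\vartheta-\theta\ge h-\tilde Ph .$$
With $\Phi$ as in Lemma 2.1, convexity gives
$$w\,(h-\tilde Ph)\ge W\Phi(h_+/W)-W\Phi\big((\tilde Ph)_+/W\big).$$
Jensen's inequality for the sub-probability kernel $\tilde P(s,ds')W(s')/\{\lambda W(s)\}$ gives
$$W\Phi\big((\tilde Ph)_+/W\big)\le\lambda^{-1}\tilde P\big[W\Phi(\lambda h_+/W)\big].$$
Integrating, and using $\mu\tilde P\le C\mu$, we find
$$\langle w,D(f-V)+\vartheta-\theta\rangle\ge H:=\int W\,\Gamma_\phi(h_+/W)\,d\mu\ge4\gamma\|w\|^2 .$$
Therefore $\mathcal J(f,\vartheta)\ge H/2-K\varepsilon$.

It remains to show that $H$ is large. Since $\nu\le BC^2\mu$, we have $\|h_+\|_1\ge M\xi/(BC^2)$. If $\delta>1$, then
$$H\gtrsim\int\frac{h_+^2}{W}\,d\mu\ge\frac{\|h_+\|_1^2}B\gtrsim M^2\varepsilon .$$
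If $\delta<1$, then (8) gives $H\gtrsim\xi^{p-1}(\|h_+\|_1-B\xi/\lambda)\gtrsim M\varepsilon$ for large $M$.

In both cases, $\mathcal J(f,\vartheta)>\mathcal J(V,\theta)$ once $M$ is large enough. The negative weights rule out $\vartheta-\theta\le-2M\xi$ in the same way. Thus $|\hat\theta-\theta|\le2M\xi$ with probability at least $1-1/T$, and $\mathsf{MSE}(\hat\theta)\lesssim\xi^2$. ∎
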